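# Minimax learning of parameter-to-observable maps without diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear parameter-to-observable map is the composition of a known quantity of interest (QoI) with an unknown operator. It can be learned end-to-end from scalar responses, or from full-field responses. Huang, Nelsen, and Trautner compared upper bounds for the two approaches when the operator, the prior, and the data covariances are diagonal in one known basis. This paper removes that assumption and supplies lower bounds. Their end-to-end rate is attained under a one-sided small-ball condition, with no moment assumption. Without commutativity, their posterior mean is guaranteed to keep this rate exactly when the test inputs are no smoother than the training inputs. For a scale of nondiagonal operator classes, we determine both minimax risks up to constants for each QoI. The comparison turns on self-adjointness. Over a Sobolev ball of general operators, full-field data improve the rate for no continuous QoI. Over the self-adjoint operators in the same ball, they improve it for every nonzero one.

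## 1. Introduction

Operator learning builds surrogates for maps between function spaces from input–output pairs. Often only a scalar quantity of interest (QoI) of the output is needed. The target is then the parameter-to-observable (PtO) map $f=q\circ L$, where $L$ is the forward operator and $q$ is the QoI. In *end-to-end* (EE) learning, the responses are noisy values of $f$. In *full-field* (FF) learning, they are noisy outputs of $L$, and $q$ is known. Which kind of data is more informative?

Huang, Nelsen, and Trautner [12] studied this question for linear maps. Their upper bounds favor full-field learning when the regularity exponent $r$ of the QoI exceeds $-1/2$. They assume that $L$, the prior covariance, and the training and test covariances share a known eigenbasis. They leave open both the removal of simultaneous diagonalization and the lower bounds needed to separate the two approaches.

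The present paper addresses both problems. Removing diagonalization changes the answer, and it reveals a different reason for full-field data to help. If $L$ is self-adjoint, the effect of a high-frequency input on a low-frequency output equals the effect of the low-frequency input on the high-frequency output. A smooth QoI depends on the first effect. The training inputs excite the second much more strongly, but only the full field records it.

### 1.1. Contributions

**(C1)** We attain the end-to-end rate of [12, Theorem 4.8], with failure probability $e^{-cN}$, under a small-ball condition alone. This removes simultaneous diagonalization, subgaussian tails, independent coefficients, and the restriction $\alpha+s>1$.

**(C2)** We find the exact range of test smoothness in which the posterior mean of [12] keeps its rate without commutativity.

**(C3)** We determine the EE and FF minimax risks up to constants, for each QoI, over operator classes ranging from diagonal to unstructured. The diagonal case shows that [12, Theorem 4.9] is optimal, including its logarithm.

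**(C4)** We locate the minimax crossover between the two approaches. For self-adjoint operators it moves from $r=-1/2$ to $r=0$ as diagonality is relaxed. We also prove a polynomial separation within a family of diffusion equations.

### 1.2. Related work

Functional linear regression with noncommuting kernel and covariance is studied in [3, 10]. The closest work to (C1) is that of Cardot and Johannes [4]. They obtain minimax rates in weighted norms without a known eigenbasis, under a two-sided link condition and moment assumptions. Thus neither the end-to-end rate nor the use of a link condition is new. What (C1) adds is that a one-sided condition without moments suffices, for every test smoothness. The proof uses Mendelson's small-ball method [16]. Postprocessing an unregularized or undersmoothed fit under covariate shift appears in [15, 22].

The positive half of (C2) adapts Natterer's Hilbert scale argument [17] to random design; see [1] for Bayesian inverse problems. The counterexample is modeled on the bias that Rice [19] found in partial spline models.

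The full-field bounds in [12] come from the diagonal theory of [8]. Rates for recovering an entire nondiagonal operator are known in Hilbert–Schmidt loss [14] and in operator norm loss [5, 7]. Self-adjoint pseudo-differential operators are treated in [6]. Our dyadic calculation follows [7, 14] in reading rates from extreme points in the plane of input and output scales. Lower bounds for holomorphic operators and their QoIs appear in [11], and [2] studies the role of the adjoint in operator recovery. Our question is different: we compare two observation models for one fixed QoI.

Pathak, Wainwright, and Xiao [18] characterize minimax risks over ellipsoids by an optimization over prior covariance matrices, averaged over the design. Our formulas are deterministic and have one scalar variable per column of $L$. The lower bounds combine Assouad's lemma [20] with hardest one-dimensional subproblems, as in Donoho [9].

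### 1.3. Notation

Let $H$ be a real separable Hilbert space with a known orthonormal basis $\{\varphi_j\}_{j\in\mathbb N}$. This basis only serves to measure smoothness. Write $h_j=\langle h,\varphi_j\rangle$ and $\|h\|_t^2=\sum_jj^{2t}h_j^2$, and let $\mathcal H^t$ be the corresponding sequence space. Let $\Delta$ be the set of nonnegative sequences with sum at most one. Constants hidden in $\lesssim$ and $\simeq$ do not depend on the sample size $N$, on summation indices, or on the unknown $f$ or $L$.

### 1.4. Outline

Section 2 gives the setup and the results, and Section 3 concludes. Appendix A contains all proofs.

## 2. Minimax theory for linear function-to-scalar maps

The inputs $U=\{u_n\}_{n=1}^N$ are i.i.d. from a Borel probability measure $\nu$ on $H$. All noise variables are independent standard Gaussians, independent of $U$. Other noise levels only change constants.

Fix $\alpha'\ge0$ and put $\tau_j=j^{-2\alpha'}$. We measure error in $\|\cdot\|_{-\alpha'}^2$. Our upper bounds therefore control the test error under any law $\nu'$ with $\mathbb E^{u'\sim\nu'}\langle u',h\rangle^2\lesssim\|h\|_{-\alpha'}^2$. Our lower bounds transfer when the reverse inequality holds. The covariance of $\nu'$ need not be diagonal.

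### 2.1. End-to-end learning

#### 2.1.1. Setup and estimators

For an unknown $f\in H$, we observe $U$ and
$$y_n=\langle f,u_n\rangle+\xi_n. \tag{2.1}$$
Define the ridge estimator
$$\tilde f=G^{-1}\sum_ny_nu_n,\qquad G=\mathrm{Id}+\sum_nu_n\otimes u_n.$$
Given $s>0$, we keep only its well-determined coordinates:
$$\hat f_j=\tilde f_j\,\mathbf 1\{\langle\varphi_j,G^{-1}\varphi_j\rangle\le j^{-2s-1}\}.$$

We also study the estimator of [12], the posterior mean under a prior $\mathcal N(0,\Lambda)$:
$$\bar f=\operatorname*{argmin}_h\ \sum_n(y_n-\langle h,u_n\rangle)^2+\|\Lambda^{-1/2}h\|^2.$$
We require only that $\langle h,\Lambda h\rangle\simeq\|h\|_{-s-1/2}^2$.

#### 2.1.2. Assumptions

**Assumption 2.1** (training data). There are $\alpha>1/2$, $\eta\in(0,1]$, and $K<\infty$ such that the following hold for $u\sim\nu$ and all $h\in H$.

- **(A1)** *(small ball)* $\ \mathbb P\{|\langle u,h\rangle|\ge\eta\|h\|_{-\alpha}\}\ge\eta$.
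- **(A2)** *(second moments)* $\ \mathbb E\langle u,h\rangle^2\le K\|h\|_{-\alpha}^2$.

The data assumptions of [12] imply both conditions, the first by the Paley–Zygmund inequality. Together the conditions give $\mathbb E\langle u,h\rangle^2\simeq\|h\|_{-\alpha}^2$, so $\alpha'=\alpha$ corresponds to in-distribution error. The minimax upper bounds use only (A1). The minimax lower bounds use only (A2), and they hold even if $\nu$ is known.

### 2.2. Full-field learning

#### 2.2.1. Setup and estimator

Write $L_{ij}=\langle\varphi_i,L\varphi_j\rangle$ and $q_i=q(\varphi_i)$. We observe $U$ and the outputs in white noise,
$$Y_{ni}=\langle\varphi_i,Lu_n\rangle+\xi_{ni},\qquad i\in\mathbb N. \tag{2.2}$$
The target $f=q\circ L$ has coordinates $f_j=\sum_iq_iL_{ij}$.

Let $\tilde L$ be the matrix whose $i$th row is $G^{-1}\sum_nY_{ni}u_n$. Define entrywise estimates and their variance scales by
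$$(\hat L_{ij},\,v_{ij})=\begin{cases}\big(\tilde L_{ij},\ j^{2\alpha}/N\big)&\text{for general }L,\\[1mm] \big(\tilde L_{i\vee j,\,i\wedge j},\ (i\wedge j)^{2\alpha}/N\big)&\text{for self-adjoint }L.\end{cases} \tag{2.3}$$
For a finite set $S\subset\mathbb N^2$, the plug-in estimator is
$$\hat f^S_j=\sum_{i:(i,j)\in S}q_i\hat L_{ij}.$$

#### 2.2.2. Assumptions

We measure off-diagonal decay by polynomial weights, in the spirit of Jaffard [13].

**Assumption 2.2** (operator and QoI). Let $R>0$, $\beta\ge0$, and $\theta\in[0,\infty]$, with $b:=\beta+\theta>0$. Put
$$w_{ij}=(i\vee j)^\beta(1+|i-j|)^\theta,\qquad\kappa_j=\sum_iq_i^2w_{ij}^{-2}.$$
The operator belongs to
$$\mathcal L_{\rm all}=\Big\{L:\ \|L\|_w^2:=\sum_{i,j}w_{ij}^2L_{ij}^2\le R^2\Big\}\quad\text{or}\quad\mathcal L_{\rm sa}=\{L\in\mathcal L_{\rm all}:L=L^*\}.$$
The QoI satisfies $\sup_j\tau_j\kappa_j<\infty$.

For $\theta=\infty$, we set $w_{jj}=j^\beta$ and $w_{ij}=\infty$ otherwise. Then $L$ is diagonal with eigenvalues in $\mathcal H^\beta$, as in [12]. For $\theta=0$, the class is a Sobolev ball of kernels, with no decay imposed away from the diagonal. By the Cauchy–Schwarz inequality,
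$$\sum_jf_j^2/\kappa_j\le R^2, \tag{2.4}$$
with $f_j=0$ whenever $\kappa_j=0$. Hence $f\in\mathcal H^{-\alpha'}$.

For a set $\mathcal L$ of operators, let
$$\mathcal R_N^{\rm FF}(\mathcal L)=\inf_{\check f}\sup_{L\in\mathcal L}\mathbb E\|\check f-q\circ L\|_{-\alpha'}^2,$$
where the infimum runs over all estimators based on (2.2). Define $\mathcal R_N^{\rm EE}(\mathcal L)$ in the same way from (2.1) with $f=q\circ L$.

**Remark 2.3** (exact regularity). We say that $q$ has *exact regularity* $r$ if $q_i^2+q_{i+1}^2\simeq i^{-2r-1}$. In the sine basis of $L^2(0,1)$, the mean, an interior point value, and an interior derivative value have exact regularity $1/2$, $-1/2$, and $-3/2$. For the last two, use $\sin^2(it)+\sin^2((i+1)t)\ge1-|\cos t|$ and the same bound for cosines. These are the three examples in [12].

### 2.3. Main results

The first theorem concerns the rate of [12, Theorem 4.8],
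$$\varepsilon_N^2=\begin{cases}N^{-\frac{2\alpha'+2s}{1+2\alpha+2s}},&\alpha'<\alpha+1/2,\\ N^{-1}\log2N,&\alpha'=\alpha+1/2,\\ N^{-1},&\alpha'>\alpha+1/2.\end{cases}$$

**Theorem 2.4** (end-to-end learning without diagonalization). Let $s>0$ and assume (A1).

(i) There is $c>0$ such that for every $N$, with probability at least $1-e^{-cN}$,
$$\mathbb E\big[\|\hat f-f\|_{-\alpha'}^2\mid U\big]\lesssim(1+\|f\|_s^2)\,\varepsilon_N^2\quad\text{for all }f\in\mathcal H^s.$$
The bound also holds in full expectation. Under (A2), $\varepsilon_N^2$ is the minimax rate over balls of $\mathcal H^s$.

(ii) If (A2) holds and $\alpha'\le\alpha$, then $\mathbb E\|\bar f-f\|_{-\alpha'}^2\lesssim(1+\|f\|_s^2)\varepsilon_N^2$. Suppose also that the subgaussian norm satisfies $\|\langle u,h\rangle\|_{\psi_2}\lesssim\|h\|_{-\alpha}$. Then for each $f$ the bound holds conditionally on $U$ with probability at least $1-2e^{-cN}$.

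(iii) Let $\Lambda=\operatorname{diag}(j^{-2s-1})$ and $\epsilon\in(0,1)$. There are $f\in\mathcal H^s$ and a centered Gaussian $\nu$ with
$$(1-\epsilon)^2\|h\|_{-\alpha}^2\le\mathbb E\langle u,h\rangle^2\le(1+\epsilon)^2\|h\|_{-\alpha}^2$$
such that, for every $\alpha'$,
$$\mathbb E\|\bar f-f\|_{-\alpha'}^2\gtrsim N^{-\frac{2\alpha+2s}{1+2\alpha+2s}}(\log2N)^{-4}.$$
For this example, both conclusions of (ii) fail for every $\alpha'>\alpha$.

The second theorem is the central result. It makes no assumption on the decay pattern of $q$.

**Theorem 2.5** (minimax risks for an arbitrary QoI). Let Assumptions 2.1 and 2.2 hold. Let $\mathcal L$ be $\mathcal L_{\rm all}$ or $\mathcal L_{\rm sa}$, with the corresponding $v_{ij}$ from (2.3). For all $N\ge1$,
$$\mathcal R_N^{\rm FF}(\mathcal L)\simeq\Phi_N^{\rm FF}:=\sup_{a\in\Delta}\sum_{i,j}\tau_jq_i^2\min\big(a_jw_{ij}^{-2},\,v_{ij}\big), \tag{2.5}$$
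with constants depending only on $\nu$, $\alpha$, and $R$. If $\sup_j\kappa_j<\infty$, then for both classes
$$\mathcal R_N^{\rm EE}(\mathcal L)\simeq\Phi_N^{\rm EE}:=\sup_{a\in\Delta}\sum_j\tau_j\min\big(a_j\kappa_j,\,j^{2\alpha}/N\big), \tag{2.6}$$
with constants that may also depend on $\sup_j\kappa_j$.

The upper bound in (2.5) is attained by some $\hat f^S$. Both upper bounds also hold conditionally on $U$ with probability at least $1-e^{-cN}$.

To evaluate (2.5), define
$$\rho_1=\frac{1+2\alpha'+2\beta+2r}{1+2\alpha+2\beta},\qquad\rho_2=\frac{2\alpha'+2b+2r}{1+2\alpha+2b},\qquad\rho_3=\frac{b+r}{b},$$
$$\rho_4=\frac{2\alpha'+2b}{1+2b}\ \text{ for }\mathcal L_{\rm sa},\qquad\rho_4=\frac{2\alpha'+2b}{1+2\alpha+2b}\ \text{ for }\mathcal L_{\rm all}.$$
Let
$$\rho_{\rm FF}=\min(1,\rho_1,\rho_2,\rho_3,\rho_4),$$
where $\rho_2,\rho_3,\rho_4$ are omitted if $\theta=\infty$. Let $k$ be the number of entries that attain this minimum.

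**Theorem 2.6** (full-field learning: convergence rates). Let Assumptions 2.1 and 2.2 hold.

(i) *(power law QoI)* Suppose that $q_i^2\lesssim i^{-2r-1}$, $b+r>0$, and $\alpha'+\beta+r+1/2>0$. Then
$$\mathcal R_N^{\rm FF}(\mathcal L)\lesssim N^{-\rho_{\rm FF}}(\log2N)^{k-1}.$$
The bound is attained with $S=\{(i,j):jv_{ij}w_{ij}^2\le1\}$, which depends on neither $q$ nor $\alpha'$. If $q$ has exact regularity $r$, then $\mathcal R_N^{\rm FF}(\mathcal L)\gtrsim N^{-\rho_{\rm FF}}$, and for $\theta=\infty$ the logarithm is also necessary.

(ii) *(Sobolev QoI)* Suppose that $\theta=0$, $\alpha'>1/2$, and $q\in\mathcal H^r$ with $r>0$. Then
$$\mathcal R_N^{\rm FF}(\mathcal L_{\rm sa})\lesssim\|q\|_r^2\,N^{-\min\left(1,\frac{2\alpha'+2\beta+2r}{1+2\alpha+2\beta}\right)}.$$

#### 2.3.1. Discussion

Theorem 2.4 shows that diagonalization is unnecessary for the end-to-end rate. For the posterior mean, however, an arbitrarily small relative perturbation of the data covariance can erase the polynomial gain from smoother test inputs.

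For $\theta=\infty$, Theorem 2.6(i) recovers the rate of [12, Theorem 4.9] and proves it optimal. Remark A.1 covers the unbounded diagonal operators that are also allowed there. Part (ii) gives the rate of [12, Theorem A.2], without its logarithm, for self-adjoint operators with unknown eigenvectors.

Not every conclusion survives. Take $\alpha'=\alpha$. For diagonal operators, $\rho_{\rm FF}=1$ exactly when $r\ge0$. For self-adjoint operators and any finite $\theta$, the condition becomes $r\ge1/2$. For general operators and finite $\theta$, we have $\rho_{\rm FF}\le\rho_4<1$ however smooth the QoI is.

#### 2.3.2. Sample complexity comparison

Put $d_1=1+2\alpha+2\beta>2$. Let $x_*$ be the unique solution in $[0,1]$ of
$$x(d_1-x)=\min\{(2\theta-1)_+,\ d_1-1\},$$
and set $r_*=-x_*/2$.

**Corollary 2.7** (minimax comparison). Let Assumptions 2.1 and 2.2 hold with $\alpha'=\alpha$.

(i) Let $q$ have exact regularity $r$, and suppose that $s:=\min(b,\,b+r,\,\beta+r+1/2)>0$. Then
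$$\mathcal R_N^{\rm EE}(\mathcal L_{\rm sa})=N^{-\rho_{\rm EE}+o(1)},\qquad\rho_{\rm EE}=1-\frac1{1+2\alpha+2s}.$$
Over $\mathcal L_{\rm sa}$, the difference $\rho_{\rm FF}-\rho_{\rm EE}$ has the same sign as $r-r_*$.

(ii) Let $\theta=0$, and let $q\ne0$ be any continuous linear functional on $H$. Then
$$\mathcal R_N^{\rm EE}(\mathcal L_{\rm all})\simeq\mathcal R_N^{\rm EE}(\mathcal L_{\rm sa})\simeq\mathcal R_N^{\rm FF}(\mathcal L_{\rm all})\simeq N^{-1+1/d_1},$$
whereas $\mathcal R_N^{\rm FF}(\mathcal L_{\rm sa})=o(N^{-1+1/d_1})$.

The corollary compares the best possible estimators, and it yields two insights.

- **(I1)** *(the crossover depends on off-diagonal decay)* The value $-1/2$ suggested in [12] is correct exactly when $\theta\ge\alpha+\beta+1/2$. For $\theta\le1/2$, the crossover is at $r=0$.
- **(I2)** *(self-adjointness can replace diagonality)* Without off-diagonal decay, full-field data improve the rate for every nonzero continuous QoI over the self-adjoint class, and for none over the general class.

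As in [12], both models have unit noise. An unbounded QoI cannot be applied to white noise, so (2.1) is not obtained by postprocessing (2.2). This is why end-to-end data can be more informative for rough QoIs.

### 2.4. Mean of the solution of a diffusion equation

The separation also occurs within a concrete family of equations. Let $H=L^2(0,1)$ with the sine basis, and let $q(y)=\int_0^1y$. Let $\mathcal P$ be the set of solution operators $u\mapsto y$ of
$$-(\sigma y')'=u,\qquad y(0)=y(1)=0,$$
where $\sigma$ is measurable and $1/2\le\sigma\le2$. The simulation study in [12] uses the diagonal member $\sigma\equiv1$.

**Proposition 2.8** (separation for unknown conductivity). Under Assumption 2.1 with $\alpha'=\alpha$,
$$\mathcal R_N^{\rm FF}(\mathcal P)\lesssim N^{-1}\log2N,\qquad\mathcal R_N^{\rm EE}(\mathcal P)\simeq N^{-\frac{2\alpha+2}{2\alpha+3}}.$$

## 3. Conclusion

This paper determines the minimax risks of end-to-end and full-field learning of linear PtO maps without a shared eigenbasis. The advantage of full-field data depends on self-adjointness and off-diagonal decay, as well as on the smoothness of the QoI.

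Some limitations remain. Assumption 2.1 still links the training law to the smoothness scale, and the estimators use known regularity exponents. When exponents tie and $\theta<\infty$, formula (2.5) remains sharp, but we have only bounded its logarithmic factor. Unbounded nondiagonal operators and nonlinear maps are not treated.

## Appendix A. Proofs for Section 2

The supporting lemmas are collected in Appendix A.4. The random design enters the upper bounds through
$$\Gamma=1\vee\sup_{h\ne0}\frac{N\|h\|_{-\alpha}^2}{\langle h,Gh\rangle}.$$
By Lemma A.2, $\Gamma\lesssim1$ with probability at least $1-e^{-cN}$, and each moment of $\Gamma$ is bounded uniformly in $N$.

For the lower bounds, (A2) bounds the Kullback–Leibler divergences in (2.1) and (2.2), respectively, by
$$\frac{NK}2\|f-f'\|_{-\alpha}^2\qquad\text{and}\qquad\frac{NK}2\sum_{i,j}j^{-2\alpha}(L_{ij}-L'_{ij})^2. \tag{A.1}$$

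### A.1. Proofs for end-to-end learning

Put $J=N^{1/(1+2\alpha+2s)}$ and $\mu_j=\min(j^{2\alpha}/N,\,j^{-2s-1})$. Splitting the sum at $J$ gives
$$\sum_j\tau_j\mu_j\simeq\frac1N\sum_{j\le J}j^{2\alpha-2\alpha'}\simeq\varepsilon_N^2,\qquad J^{-2\alpha'-2s}\lesssim\varepsilon_N^2. \tag{A.2}$$

**Proof of Theorem 2.4(i).** The set of retained coordinates depends only on $U$. By Lemma A.3, a retained coordinate has conditional mean squared error at most $(1\vee\|f\|^2)\Gamma\mu_j$. A discarded coordinate satisfies $j^{-2s-1}<\Gamma j^{2\alpha}/N$, and hence $j>J/\Gamma$. The conditional risk is therefore at most
$$(1\vee\|f\|^2)\,\Gamma\sum_j\tau_j\mu_j+(\Gamma/J)^{2\alpha'+2s}\|f\|_s^2.$$
Lemma A.2 and (A.2) give both upper bounds.

For the lower bound, let $(\kappa_j)$ be any nonnegative sequence and let $a\in\Delta$. For $\omega\in\{0,1\}^m$, set
$$f^\omega=R\sum_{j\le m}\omega_j\min(a_j\kappa_j,\,j^{2\alpha}/N)^{1/2}\varphi_j.$$
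These vectors satisfy $\sum_j(f_j^\omega)^2/\kappa_j\le R^2$, and neighbors have divergence at most $KR^2/2$. Applying Lemma A.5 and letting $m\to\infty$ gives
$$\inf_{\check f}\ \sup_{\sum f_j^2/\kappa_j\le R^2}\mathbb E\|\check f-f\|_{-\alpha'}^2\gtrsim\sup_{a\in\Delta}\sum_j\tau_j\min(a_j\kappa_j,\,j^{2\alpha}/N). \tag{A.3}$$
Take $\kappa_j=j^{-2s}$ and $a_j=1/J$ for $j\le J$. For these $j$ the minimum equals $j^{2\alpha}/N$, so (A.2) completes the proof. ∎

**Proof of Theorem 2.4(ii).** By duality, $\Lambda^{1/2}$ has range $\mathcal H^{s+1/2}$ and $\|\Lambda^{-1/2}h\|\simeq\|h\|_{s+1/2}$. On this space, define the quadratic form
$$Q(h)=\|\Lambda^{-1/2}h\|^2+\sum_n\langle u_n,h\rangle^2.$$
It satisfies
$$Q(h)\gtrsim\|h\|_{s+1/2}^2+\langle h,Gh\rangle\ge\Gamma^{-1}\sum_jh_j^2/\mu_j. \tag{A.4}$$

*Variance.* Let $k_j$ represent the functional $h\mapsto h_j$ in the inner product of $Q$. The normal equations give $\bar f_j=\sum_ny_n\langle u_n,k_j\rangle$. Hence
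$$\operatorname{Var}(\bar f_j\mid U)\le Q(k_j)=\sup_{h\ne0}h_j^2/Q(h)\lesssim\Gamma\mu_j.$$
By (A.2), the total weighted variance is $\lesssim\Gamma\varepsilon_N^2$.

*Bias.* The vector $m=\mathbb E[\bar f\mid U]$ minimizes
$$F(h)=\sum_n\langle u_n,f-h\rangle^2+\|\Lambda^{-1/2}h\|^2.$$
Let $f^J=\sum_{j\le J}f_j\varphi_j$ and $g=f-f^J$. Then
$$Q(f^J-m)=F(f^J)-F(m)\le F(f^J)\lesssim J\|f\|_s^2+\sum_n\langle u_n,g\rangle^2.$$
Since $\alpha'\le\alpha$, we have $\sup_j\tau_j\mu_j\le J^{-2\alpha'-2s-1}=\varepsilon_N^2/J$. Also $\|g\|_{-\alpha'}^2\le\varepsilon_N^2\|f\|_s^2$. Thus (A.4) gives
$$\|m-f\|_{-\alpha'}^2\lesssim\Gamma\varepsilon_N^2\Big(\|f\|_s^2+J^{-1}\sum_n\langle u_n,g\rangle^2\Big).$$

Note that $N\|g\|_{-\alpha}^2\le J\|f\|_s^2$. In the subgaussian case, Bernstein's inequality gives $\sum_n\langle u_n,g\rangle^2\lesssim N\|g\|_{-\alpha}^2$ with probability at least $1-e^{-cN}$. This proves the conditional bound.

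For the expectation, let $N\ge2$ and let $\Gamma^{(n)}$ be the version of $\Gamma$ for the sample without $u_n$. Then $\Gamma\le2\Gamma^{(n)}$, and $\Gamma^{(n)}$ is independent of $u_n$. Hence $\mathbb E[\Gamma\langle u_n,g\rangle^2]\lesssim\|g\|_{-\alpha}^2$ by (A2). The same holds for $N=1$, where $\Gamma=1$. ∎

**Proof of Theorem 2.4(iii).** Let $f_1=t_1=0$. For $j\ge2$, let
$$f_j=\frac{j^{-s-1/2}}{\log j},\qquad t_j=\frac{c_0j^{-1/2}}{\log j},$$
with $c_0>0$ chosen so that $\|t\|=\epsilon$. Then $f\in\mathcal H^s$. With i.i.d. standard Gaussians $Z_j$, let $\nu$ be the law of
$$u=\Big(Z_1+\sum_{j\ge2}t_jZ_j\Big)\varphi_1+\sum_{j\ge2}j^{-\alpha}Z_j\varphi_j.$$
The standard deviation of $\langle u,h\rangle$ is the $\ell^2$ norm of $(j^{-\alpha}h_j+h_1t_j)_j$. The triangle inequality gives the stated covariance bounds.

Let $z_j\in\mathbb R^N$ collect the $N$ samples of $Z_j$, and put $c_j=j^{-1-2\alpha-2s}$. Define
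$$x=z_1+\sum_{j\ge2}t_jz_j,\qquad\zeta=\sum_{j\ge2}j^{-\alpha}f_jz_j,\qquad A=I_N+\sum_{j\ge2}c_jz_jz_j^\top.$$
The dual form of the posterior mean gives $\bar f_1=x^\top(A+xx^\top)^{-1}y$. By the Sherman–Morrison formula,
$$m_1:=\mathbb E[\bar f_1\mid U]=P/D,\qquad P=x^\top A^{-1}\zeta,\qquad D=1+x^\top A^{-1}x\le1+|x|^2.$$

The series for $x$ and $\zeta$ converge in $L^2$, and $\|A^{-1}\|\le1$. Changing the sign of any $z_j$ leaves $A$ unchanged, so cross terms have mean zero and
$$\mathbb EP=\sum_{j\ge2}t_jj^{-\alpha}f_j\,\mathbb E[z_j^\top A^{-1}z_j].$$
All terms are nonnegative. For $j\ge2J$ we have $Nc_j\le1$, and therefore
$$\mathbb E[z_j^\top Az_j]\le N+N\sum_lc_l+c_jN(N+2)\lesssim N.$$
The Cauchy–Schwarz inequality gives $N^2\le\mathbb E[z_j^\top A^{-1}z_j]\,\mathbb E[z_j^\top Az_j]$. Consequently,
$$\mathbb EP\gtrsim N\sum_{j\ge2J}\frac{j^{-1-\alpha-s}}{\log^2j}\gtrsim\frac{NJ^{-\alpha-s}}{\log^22N}.$$
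Since $\mathbb ED^2\lesssim N^2$, another application of Cauchy–Schwarz yields
$$\mathbb Em_1^2\ge(\mathbb EP)^2/\mathbb ED^2\gtrsim J^{-2\alpha-2s}(\log2N)^{-4}.$$

The conditional risk is at least $m_1^2$, which proves the lower bound. For $\alpha'>\alpha$, this exceeds $\varepsilon_N^2$ by a power of $N$. Finally, $\mathbb Em_1^4\le\mathbb E|x|^4|\zeta|^4\lesssim N^4$. An event of superpolynomially small probability therefore contributes negligibly to $\mathbb Em_1^2$, so the conditional conclusion fails too. ∎

### A.2. Proofs for factorized linear functionals

For $S\subset\mathbb N^2$, define
$$V(S)=\sum_{(i,j)\in S}\tau_jq_i^2v_{ij},\qquad B(S)=\sup_j\ \tau_j\sum_{i:(i,j)\notin S}q_i^2w_{ij}^{-2}.$$

**Proof of Theorem 2.5.**

*Step 1: full-field upper bound.* Let $S$ be finite, with sections $S_j=\{i:(i,j)\in S\}$. Then
$$\hat f_j^S-f_j=\sum_{i\in S_j}q_i(\hat L_{ij}-L_{ij})-\sum_{i\notin S_j}q_iL_{ij}.$$
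For fixed $j$, the first sum involves distinct entries of $\tilde L-L$, in both cases of (2.3). Since $w_{ij}\ge1$, we have $\sum_{i,j}L_{ij}^2\le R^2$. Lemma A.3 thus bounds the conditional second moment of the first sum by $(1\vee R^2)\Gamma\sum_{i\in S_j}q_i^2v_{ij}$.

The square of the second sum is at most $\big(\sum_{i\notin S_j}q_i^2w_{ij}^{-2}\big)\big(\sum_iw_{ij}^2L_{ij}^2\big)$. Summing with weights $\tau_j$ gives
$$\mathbb E\big[\|\hat f^S-f\|_{-\alpha'}^2\mid U\big]\le2(1\vee R^2)\,\Gamma\,\big(V(S)+B(S)\big). \tag{A.5}$$
We have $\Phi_N^{\rm FF}\le\sup_j\tau_j\kappa_j<\infty$. Lemma A.4 supplies $S\subset\{v_{ij}w_{ij}^2\le1\}$ with $V(S)+B(S)\le3\Phi_N^{\rm FF}$. This set is finite because $\alpha>0$ and $b>0$. Now apply Lemma A.2.

*Step 2: full-field lower bound.* Fix $a\in\Delta$ and put $m_{ij}=\min(a_jw_{ij}^{-2},v_{ij})$. Let $E$ be a finite set of pairs with $m_{ij}>0$. For $\mathcal L_{\rm sa}$, assume for now that $E$ is either contained in the diagonal or *bipartite*, meaning that $E\subset A\times A^c$ for some $A\subset\mathbb N$.

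Let $t_j=\big(\sum_{i:(i,j)\in E}q_i^2m_{ij}\big)^{1/2}$. For each $j$ with $t_j>0$, define
$$h^j=t_j^{-1}\sum_{i:(i,j)\in E}q_im_{ij}\varphi_i.$$
Then $q(h^j)=t_j$ and $\sum_{i:(i,j)\in E}(h_i^j)^2/m_{ij}=1$. It follows that
$$\sum_iw_{ij}^2(h_i^j)^2\le a_j,\qquad\sum_i(h_i^j)^2/v_{ij}\le1. \tag{A.6}$$

Let $M^j$ be the matrix whose only nonzero column is the $j$th, equal to $h^j$. In the self-adjoint bipartite case, add its transpose. The matrices $M^j$ have disjoint supports. By (A.6), the operators
$$L^\omega=\frac R2\sum_j\omega_jM^j,\qquad\omega_j\in\{0,1\},$$
belong to $\mathcal L$. The transposed parts occupy only columns in $A$. Hence $(q\circ L^\omega)_j=R\omega_jt_j/2$ whenever $t_j>0$.

In both classes $Nj^{-2\alpha}\le1/v_{ij}$. In the self-adjoint class, $Ni^{-2\alpha}\le1/v_{ij}$ as well. By (A.1) and (A.6), neighbors have divergence at most $KR^2/4$. Lemma A.5 gives
$$\mathcal R_N^{\rm FF}(\mathcal L)\gtrsim\sum_j\tau_jt_j^2=\sum_{(i,j)\in E}\tau_jq_i^2m_{ij}. \tag{A.7}$$

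For an arbitrary finite $E$, put each index in $A$ independently with probability $1/2$. Each off-diagonal pair lies in $A\times A^c$ with probability $1/4$. Some bipartite subset therefore carries at least a quarter of the off-diagonal sum. Treating the diagonal separately extends (A.7) to every finite $E$. Taking suprema over $E$ and $a$ proves (2.5).

*Step 3: end-to-end upper bound.* By (2.4), $\|f\|^2\le R^2\sup_j\kappa_j$. Apply Lemma A.4 to the single row $(c_j,\pi_j,v_j)=(\tau_j,\kappa_j,j^{2\alpha}/N)$. It gives a finite $S\subset\mathbb N$ with
$$\sum_{j\in S}\tau_jj^{2\alpha}/N\le\Phi_N^{\rm EE},\qquad\sup_{j\notin S}\tau_j\kappa_j\le2\Phi_N^{\rm EE}.$$
By Lemma A.3 and (2.4), the estimator $\sum_{j\in S}\tilde f_j\varphi_j$ has conditional risk $\lesssim\Gamma\Phi_N^{\rm EE}$.

*Step 4: end-to-end lower bound.* By (A.3), it suffices to show that every $f$ with $\sum_jf_j^2/\kappa_j\le R^2/2$ equals $q\circ L$ for some $L\in\mathcal L_{\rm sa}$.

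The kernel
$$w_{ij}^{-2}=\min(i^{-2\beta},j^{-2\beta})\,(1+|i-j|)^{-2\theta}$$
is positive semidefinite by the Schur product theorem. Indeed, the first factor is a Brownian covariance. For $0<\theta<\infty$, the second is a gamma mixture of the positive semidefinite kernels $e^{-t|i-j|}$. It is constant for $\theta=0$ and is the identity for $\theta=\infty$.

Work in the Hilbert space of symmetric matrices with norm $\|\cdot\|_w$. For finitely supported $g$, let $W^g_{ij}=w_{ij}^{-2}(q_ig_j+q_jg_i)/2$. Then $\langle W^g,L\rangle_w=\sum_jg_j(q\circ L)_j$, and
$$\|W^g\|_w^2=\frac12\sum_j\kappa_jg_j^2+\frac12\sum_{i,j}w_{ij}^{-2}(q_ig_i)(q_jg_j)\ge\frac12\sum_j\kappa_jg_j^2.$$
Thus $|\sum_jg_jf_j|\le R\|W^g\|_w$. The map $W^g\mapsto\sum_jg_jf_j$ is therefore a well-defined linear functional of norm at most $R$. Its Riesz representer $L$ lies in $\mathcal L_{\rm sa}$ and satisfies $q\circ L=f$. ∎

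**Proof of Theorem 2.6(i).** Define
$$d_1=1+2\alpha+2\beta,\qquad d_2=1+2\alpha+2b,\qquad d_3=2b,$$
$$e_1=2\alpha-2\alpha'-2r,\qquad e_2=1+e_1,\qquad e_3=-2r.$$
Let $(d_4,e_4)=(1+2b,\,1-2\alpha')$ for $\mathcal L_{\rm sa}$, and add $2\alpha$ to both entries for $\mathcal L_{\rm all}$. Then $\rho_l=1-e_l/d_l$, and the hypotheses give $\rho_l>0$.

*Upper bound.* Suppose first that $\theta<\infty$. Divide $\mathbb N^2$ into cells $[I,2I)\times[J,2J)$, where $I,J\in\{1,2,4,\dots\}$. When $J/2\le I\le2J$, subdivide further according to the dyadic interval containing $1+|i-j|$.

On the stated set $S$, we have $v_{ij}=j^{-1}\min(jv_{ij},w_{ij}^{-2})$. Off $S$, we have $w_{ij}^{-2}=\min(jv_{ij},w_{ij}^{-2})$. A cell $C$ therefore contributes at most
$$2\max_j\ \tau_j\sum_{i:(i,j)\in C}q_i^2\min(jv_{ij},w_{ij}^{-2})$$
to $V(S)+B(S)$.

There are three families of cells. Each is indexed, with bounded multiplicity, by dyadic $X,Z\ge1$:

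| Family | Size of $(i,j)$ | Size of $1+\lvert i-j\rvert$ | Bound on $\sum_iq_i^2$ for fixed $j$ | $l$ |
|---|---|---|---|---|
| $J/2\le I\le2J$ | $(XZ,XZ)$ | $Z$ | $Z(XZ)^{-2r-1}$ | 1 |
| $I\ge4J$ | $(XZ,Z)$ | $XZ$ | $(XZ)^{-2r}$ | 3 |
| $J\ge4I$ | $(Z,XZ)$ | $XZ$ | $Z^{-2r}$ | 4 |

In each row, substitution gives
$$N\tau_j\sum_iq_i^2\,jv_{ij}\lesssim X^{e_l}Z^{e_2},\qquad Njv_{ij}w_{ij}^2\simeq X^{d_l}Z^{d_2}.$$
Hence
$$V(S)+B(S)\lesssim\sum_{l\in\{1,3,4\}}\ \sum_{X,Z}X^{e_l}Z^{e_2}\min\big(N^{-1},X^{-d_l}Z^{-d_2}\big).$$
Lemma A.6 and (A.5) give the claim. For $\theta=\infty$, only the terms with $l=1$ and $Z=1$ occur. Lemma A.6 then applies with $(d',e')=(1,-1)$.

*Lower bound.* For each $l$, let $X=\lceil N^{1/d_l}\rceil+1$. Restrict the sum in (2.5) to the following pairs, and take $a$ uniform on the values of $j$ that occur:

- $l=1$: $\ i=j\le X$;
- $l=2$: $\ i\in[4X,8X)$ and $j\in[X,2X)$;
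- $l=3$: $\ i\in[4X,8X)$ and $j=1$;
- $l=4$: $\ i\in\{1,2\}$ and $j\in[4X,8X)$.

In each case $a_jw_{ij}^{-2}\gtrsim v_{ij}$. Exact regularity then gives
$$\Phi_N^{\rm FF}\gtrsim\sum\tau_jq_i^2v_{ij}\gtrsim X^{e_l}/N\simeq N^{-\rho_l}.$$
For $l=1$, the sum is $N^{-1}\sum_{j\le X}j^{2\alpha-2\alpha'}q_j^2$. It is always $\gtrsim N^{-1}$, and it is $\gtrsim N^{-1}\log2N$ when $\rho_1=1$. ∎

**Proof of Theorem 2.6(ii).** Let $J=N^{1/d_1}$ and $S=\{i\wedge j\le J\}$. Then $B(S)\le\|q\|_r^2J^{-2\alpha'-2\beta-2r}$.

Put $\lambda=\max(2r,\,1+2\alpha-2\alpha')>0$. Since $\alpha'>1/2$, we have $\sum_j\tau_j(j\wedge t)^{2\alpha}\lesssim t^\lambda$ for $t\ge1$. Therefore
$$V(S)\lesssim\frac1N\sum_iq_i^2(i\wedge J)^\lambda\le\frac{\|q\|_r^2J^{\lambda-2r}}N=\|q\|_r^2\max\big(N^{-1},J^{-2\alpha'-2\beta-2r}\big).$$
The inequality $\Phi_N^{\rm FF}\le V(S)+B(S)$ of Lemma A.4 holds for infinite $S$ too. Theorem 2.5 completes the proof. ∎

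**Remark A.1** (unbounded diagonal operators). Theorems 2.5 and 2.6(i) extend to $\theta=\infty$ and $-\alpha<\beta<0$, with probability $1-Ce^{-cN}$. Only Step 1 needs to change. Use
$$\hat L_{jj}=G_j^{-1}\sum_nY_{nj}\langle u_n,\varphi_j\rangle,\qquad G_j=j^{-2\alpha}+\sum_n\langle u_n,\varphi_j\rangle^2.$$
Since $j^{-2\alpha}L_{jj}^2\le R^2$, its conditional mean squared error is at most $(1\vee R^2)/G_j$. By (A1) and the Chernoff bound, $G_j\ge\eta^3Nj^{-2\alpha}/2$ with probability at least $1-e^{-\eta N/8}$. Also $G_j\ge j^{-2\alpha}$ always. Thus $\mathbb EG_j^{-1}\lesssim v_{jj}$. A union bound over the at most $N^{1/(2\alpha+2\beta)}$ retained indices gives the conditional statement.

### A.3. Proofs for the sample complexity comparison

**Proof of Corollary 2.7(i).** By Lemma A.7 and (2.4), the possible targets form a bounded subset of $\mathcal H^{s'}$ for every $0<s'<s$. Theorem 2.4(i) gives the upper bound on $\mathcal R_N^{\rm EE}$.

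For the lower bound, take $a$ uniform on $j\le X=\lceil N^{1/(1+2\alpha+2s)}\rceil+1$. By Lemma A.7, $\kappa_j\gtrsim j^{-2s}$ for at least a third of these indices. Thus $\Phi_N^{\rm EE}\gtrsim X/N\simeq N^{-\rho_{\rm EE}}$.

Put $x=-2r$ and $\delta=1-\rho_{\rm EE}$. Since $\alpha>1/2$ implies $\rho_4>1$,
$$1-\rho_{\rm FF}=\max\Big(0,\ \frac x{d_1},\ \frac{1+x}{d_2},\ \frac x{2b}\Big),$$
where the last two entries are absent for $\theta=\infty$. We compare the entries with $\delta$.

*Case $x<0$.* All entries are smaller than $\delta$, because $s\le b$.

*Case $x\ge0$ and $\theta\le1/2$.* Here $1/\delta=d_2-x$. At $x=0$, the maximum equals $\delta$. For $x>0$ it exceeds $\delta$, because
$$(1+x)(d_2-x)-d_2=2x(\alpha+s)>0.$$

*Case $x\ge0$ and $\theta>1/2$.* Here $1/\delta=d_1+1-x$ and $d_1-x=2\alpha+2s>0$. Let $g(x)=x(d_1-x)-(2\theta-1)$, which increases strictly on $[0,1]$. After subtracting $\delta$, the three fractions have the signs of
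$$(x-1)(d_1-x),\qquad g(x),\qquad g(x)+x-1-2\beta,$$
respectively. For $x<x_*$, all are negative. At $x=x_*$, all are nonpositive and one of the first two vanishes. For $x>x_*$, one of the first two is positive. ∎

**Proof of Corollary 2.7(ii).** Fix $i_0$ with $q_{i_0}\ne0$. Since $w_{ij}\ge j^\beta$ and $w_{i_0j}\le i_0^\beta j^\beta$, we have
$$\kappa_j\simeq j^{-2\beta},\qquad\sum_iq_i^2\min(a_jw_{ij}^{-2},\,j^{2\alpha}/N)\simeq\min(a_jj^{-2\beta},\,j^{2\alpha}/N).$$
Theorem 2.5 shows that the first three risks are comparable. Their order follows from (2.4) and the proof of Theorem 2.4(i) with $s=\beta$.

For $\mathcal L_{\rm sa}$, let $J=N^{1/d_1}$, fix $M\ge1$, and take $S=\{j\le MJ\}$. Then $B(S)\le\|q\|^2M^{-2\alpha-2\beta}J/N$. Also,
$$V(S)=\frac1N\sum_{j\le MJ}\sum_iq_i^2\min(1,i/j)^{2\alpha}=o(J/N),$$
because the inner sum tends to zero as $j\to\infty$ by dominated convergence. Apply Lemma A.4, let $N\to\infty$, and then let $M\to\infty$. ∎

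**Proof of Proposition 2.8.** Each $L\in\mathcal P$ is self-adjoint. For $y=Lu$, the energy estimate reads
$$\tfrac12\pi^2\|y\|_1^2=\tfrac12\|y'\|^2\le\langle u,y\rangle\le\|u\|_{-1}\|y\|_1.$$
Thus $\|L\varphi_j\|_1\le2/(\pi^2j)$, and symmetry gives
$$\sum_{i,j}(i\vee j)^2L_{ij}^2\le2\sum_j\|L\varphi_j\|_1^2\le1.$$
So $\mathcal P\subset\mathcal L_{\rm sa}$ with $\beta=R=1$ and $\theta=0$. For $r=1/2$, we have $\rho_2=1$ and $\rho_1,\rho_3,\rho_4>1$. Theorem 2.6(i) and Corollary 2.7(ii) give the upper bounds.

For the lower bound, fix an integer $m\ge\alpha/2$. Choose $\chi\in C_c^\infty(0,1)$ so that $\psi=\chi^{(2m)}$ has unit norm. Let $J=\lceil N^{1/(2\alpha+3)}\rceil$. The functions
$$\psi_l(x)=(4J)^{1/2}\psi(4Jx-l),\qquad0\le l<J,$$
are orthonormal and have disjoint supports in $(0,1/4)$.

For $g$ in their span, integration by parts against the sine basis gives $\|g\|_{\pm2m}\lesssim J^{\pm2m}\|g\|$. Hölder's inequality then gives $\|g\|_{\pm\alpha}\lesssim J^{\pm\alpha}\|g\|$. By duality,
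$$\|h\|_{-\alpha}^2\gtrsim J^{-2\alpha}\sum_l\langle h,\psi_l\rangle^2\quad\text{for all }h\in\mathcal H^{-\alpha}. \tag{A.8}$$

For $\omega\in\{0,1\}^J$, let $g^\omega=cJ^{-3/2}\sum_l\omega_l\psi_l$. Choose $c>0$, independent of $J$, so that $|(g^\omega)'|\le1/8$. Define
$$f^\omega(x)=\frac{x(1-x)}2+g^\omega(x),\qquad\sigma^\omega(x)=\frac{1/2-x}{1/2-x+(g^\omega)'(x)}\quad(0<x<1/4),$$
with $\sigma^\omega=1$ elsewhere. Then $2/3\le\sigma^\omega\le2$, the function $f^\omega$ vanishes at both endpoints, and $-(\sigma^\omega(f^\omega)')'=1$. Hence $f^\omega=L^\omega\mathbf 1$ for an operator $L^\omega\in\mathcal P$. By self-adjointness, $f^\omega$ represents $q\circ L^\omega$.

By (A.1), neighbors have divergence $\lesssim NJ^{-3-2\alpha}\le1$. Lemma A.5 and (A.8) give
$$\mathcal R_N^{\rm EE}(\mathcal P)\gtrsim J^{-2\alpha}\cdot J\cdot J^{-3}\simeq N^{-\frac{2\alpha+2}{2\alpha+3}}.\qquad∎$$

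### A.4. Technical lemmas

The first lemma is an application of the small-ball method [16].

**Lemma A.2** (good event). Under (A1), there are $c,C>0$, depending only on $\nu$ and $\eta$, such that $\mathbb P\{\Gamma>C\}\le e^{-cN}$ for all $N$. Moreover, $\sup_N\mathbb E\Gamma^p<\infty$ for every $p>0$.

*Proof.* Choose $M>0$ with $\mathbb P\{\|u\|>M\}\le\eta/2$. Set
$$x_n=u_n\mathbf 1\{\|u_n\|\le M\},\qquad\phi(t)=\min(|t|/\eta,1),\qquad\epsilon=\frac{\eta^2}{16M}.$$
Let $T=\{h:\|h\|_{-\alpha}=1,\ \|h\|\le\epsilon\sqrt N\}$. If $\|h\|_{-\alpha}=1$ and $h\notin T$, then $\langle h,Gh\rangle\ge\epsilon^2N$. It remains to treat $h\in T$, assuming that $T$ is nonempty.

For such $h$, (A1) gives $\mathbb E\phi(\langle x_1,h\rangle)\ge\eta/2$. Let
$$Z=\sup_{h\in T}\Big(\mathbb E\phi(\langle x_1,h\rangle)-\frac1N\sum_n\phi(\langle x_n,h\rangle)\Big).$$
With independent random signs $\varsigma_n$, symmetrization and contraction [21, Chapters 4–5] give
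$$\mathbb EZ\le\frac{2\epsilon\sqrt N}{\eta N}\,\mathbb E\Big\|\sum_n\varsigma_nx_n\Big\|\le\frac{2\epsilon M}\eta=\frac\eta8.$$
Changing one input changes $Z$ by at most $1/N$. By the bounded differences inequality, $Z\le\eta/4$ with probability at least $1-e^{-\eta^2N/32}$.

On this event, $N^{-1}\sum_n|\langle u_n,h\rangle|\ge\eta^2/4$ for all $h\in T$. Hence $\langle h,Gh\rangle\ge N\eta^4/16$, which proves the tail bound. The moment bounds follow because $\Gamma\le N$ always. ∎

**Lemma A.3** (ridge error). Let $Y_{ni}=\langle\ell_i,u_n\rangle+\xi_{ni}$ and $\tilde\ell_i=G^{-1}\sum_nY_{ni}u_n$ for finitely many $\ell_i\in H$. For any $g_i\in H$,
$$\mathbb E\Big[\Big(\sum_i\langle\tilde\ell_i-\ell_i,g_i\rangle\Big)^2\ \Big|\ U\Big]\le\Big(1\vee\sum_i\|\ell_i\|^2\Big)\sum_i\langle g_i,G^{-1}g_i\rangle.$$
Moreover, $\langle g,G^{-1}g\rangle\le\Gamma\|g\|_\alpha^2/N$.

*Proof.* We have $\tilde\ell_i-\ell_i=G^{-1}(-\ell_i+\sum_n\xi_{ni}u_n)$. With $h_i=G^{-1}g_i$, the conditional second moment equals
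$$\Big(\sum_i\langle\ell_i,h_i\rangle\Big)^2+\sum_i\langle h_i,(G-\mathrm{Id})h_i\rangle.$$
The first term is at most $\sum_i\|\ell_i\|^2\sum_i\|h_i\|^2$, which proves the first claim. The second follows from $\langle g,G^{-1}g\rangle=\sup_{h\ne0}\langle g,h\rangle^2/\langle h,Gh\rangle$. ∎

**Lemma A.4** (choice of retained entries). Let $c_{ij},\pi_{ij}\ge0$ and $v_{ij}>0$. Suppose that
$$\Phi=\sup_{a\in\Delta}\sum_{i,j}c_{ij}\min(a_j\pi_{ij},v_{ij})<\infty.$$
Put $V(S)=\sum_Sc_{ij}v_{ij}$ and $B(S)=\sup_j\sum_{i:(i,j)\notin S}c_{ij}\pi_{ij}$. Then $\Phi\le V(S)+B(S)$ for every $S$. Some $S\subset\{v_{ij}\le\pi_{ij}\}$ satisfies $V(S)\le\Phi$ and $B(S)\le2\Phi$.

*Proof.* For the first claim, bound the minimum by $v_{ij}$ on $S$ and by $a_j\pi_{ij}$ off $S$.

For the second, take $S=\emptyset$ if $\Phi=0$. Otherwise, define
$$T_j(t)=\sum_{i:v_{ij}>t\pi_{ij}}c_{ij}\pi_{ij},\qquad t\ge0.$$
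This function is nonincreasing, and it is right-continuous by monotone convergence. The definition of $\Phi$ gives
$$\sum_ja'_jT_j(a'_j)\le\Phi\quad\text{for all }a'\in\Delta. \tag{A.9}$$
In particular, $T_j(1)\le\Phi$. Thus $a_j=\min\{t\ge0:T_j(t)\le2\Phi\}$ exists and is at most one.

Suppose that $\sum_ja_j>1$. Choose $a'$ with sum one such that $a'_j<a_j$ whenever $a'_j>0$. Then $T_j(a'_j)>2\Phi$ for those $j$, contradicting (A.9). Hence $a\in\Delta$.

Let $S=\{v_{ij}\le a_j\pi_{ij}\}$. Then $V(S)\le\Phi$ by the definition of $\Phi$, and $B(S)=\sup_jT_j(a_j)\le2\Phi$. ∎

**Lemma A.5** (Assouad). Let $P_\omega$, $\omega\in\{0,1\}^m$, be probability measures. Suppose that $\mathrm{KL}(P_\omega,P_{\omega'})\le\gamma$ whenever $\omega$ and $\omega'$ differ in one coordinate. For any statistics $T_l$ and real numbers $t_l$,
$$\max_\omega\mathbb E_\omega\sum_l(T_l-t_l\omega_l)^2\ge\frac{e^{-\gamma}}8\sum_lt_l^2.$$

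*Proof.* Average over $\omega$, and pair vertices that differ in coordinate $l$. Use $T^2+(T-t)^2\ge t^2/2$ and $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ [20, Lemma 2.6]. ∎

**Lemma A.6** (dyadic sums). Let $d,d'>0$, and suppose that $\rho=1-e/d$ and $\rho'=1-e'/d'$ are positive. Let $k$ entries of $(1,\rho,\rho')$ attain the minimum. Summing over $X,Z\in\{1,2,4,\dots\}$,
$$\sum_{X,Z}X^eZ^{e'}\min(N^{-1},X^{-d}Z^{-d'})\lesssim N^{-\min(1,\rho,\rho')}(\log2N)^{k-1}.$$

*Proof.* By symmetry, assume $\rho\le\rho'$. On the shell $2^m\le X^dZ^{d'}<2^{m+1}$, the summand is comparable to
$$2^{m(1-\rho)}\min(N^{-1},2^{-m})\,Z^{-(\rho'-\rho)d'}.$$
The shell contains $O(m+1)$ values of $Z$, and $O(1)$ values of $X$ for each. The last factor therefore sums to $O(1)$ if $\rho<\rho'$, and to $O(m+1)$ if $\rho=\rho'$.

For $2^m>N$, the remaining factor decreases geometrically because $\rho>0$. For $2^m\le N$, it increases geometrically, is constant, or decreases geometrically according as $\rho<1$, $\rho=1$, or $\rho>1$. Summing over $m$ gives the claim in each case. ∎

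**Lemma A.7** (regularity of the PtO map). Let $q$ have exact regularity $r$ with $b+r>0$, and let $s=\min(b,\,b+r,\,\beta+r+1/2)$. Then
$$\kappa_j\lesssim j^{-2s}\log2j,\qquad\kappa_j+\kappa_{j+1}\gtrsim j^{-2s}.$$

*Proof.* For $\theta=\infty$, we have $\kappa_j=q_j^2j^{-2\beta}$ and both claims follow. Otherwise, split the sum into the ranges $i\le j/2$, $\ j/2<i<2j$, and $i\ge2j$. Up to constants, they contribute at most
$$j^{-2b}(1+j^{-2r})\log2j,\qquad j^{-2\beta-2r-1}(1+j^{1-2\theta})\log2j,\qquad j^{-2b-2r}.$$
This proves the upper bound.

For $i\le2j$, we have $w_{ij}\le(2j)^b$. The terms $i\in\{1,2\}$ give $\kappa_j\gtrsim j^{-2b}$. The terms $j\le i\le2j$ give $\kappa_j\gtrsim j^{-2b-2r}$. The diagonal terms give $\kappa_j+\kappa_{j+1}\gtrsim j^{-2\beta-2r-1}$. ∎
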